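# Testability of Reverse Causality Without Additive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes that reverse causality can be tested without instruments even when errors are nonseparable and the relationship is allowed to be linear. Each equation is an unknown function of finitely many unknown indices and of unobservables of any dimension. No control variable is excluded from either equation. With $d$ continuous controls, a reverse model with $r$ indices is generically refutable, whatever the causal mechanism, if and only if $r\le d$. The underlying differential equation contains that of Breunig and Burauel (2021) as a special case. We also give necessary and sufficient conditions. For almost every link between indices and outcome, the reverse model needs exactly one index more than the conditional copula of the two variables. For additive models, we list all cases in which a nonseparable single-index reverse model exists.

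## 1 Introduction

A regression has no causal interpretation if the outcome drives the regressor, and instruments that would reveal this are often unavailable. Breunig and Burauel (2021), building on Hoyer et al. (2009), show that functional form can take the place of instruments. They consider
$$Y=h_0(X,W)+\sigma(W)\varepsilon \tag{1}$$
with controls $W$ and nonlinear $h_0$. Their main theorem states that a model of the same form holds from $Y$ to $X$ only if $\log f_{X|W}$ solves a particular differential equation. This rules out a narrow alternative: a reverse relation with random coefficients, for example, is not covered. The proof also uses just one value of the controls.

We show that variation in the controls makes both additivity and nonlinearity dispensable. We require only that cause and controls act on the effect through a few indices, after a transformation of the effect that may depend on the controls. The indices, the transformation and the link from indices to outcome are all unknown. Model (1) has one index.

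There are three results. Theorem 1 extends the differential equation to this class. It shows that the equation generically fails as long as the reverse model has no more indices than there are controls, and that this bound is sharp. Theorem 2 replaces the necessary condition by an exact one, which holds for almost every link and for every distribution of the cause. Theorem 3 returns to model (1) and determines exactly when it has a nonseparable reverse model with one index. One consequence is that heteroskedasticity with respect to the controls can by itself reveal the causal direction.

The price of this generality is that some controls must be continuous. Our results concern the population distribution, and we do not study finite-sample tests.

**Related literature.** Zhang and Hyvärinen (2009) list the exceptional cases for additive and post-nonlinear models, and Peters et al. (2014) treat systems of additive equations. Immer et al. (2023), Strobl and Lasko (2023) and Xia et al. (2026) let the error scale depend on the cause. Bodik and Chavez-Demoulin (2025) allow nonadditive errors within prescribed parametric families. Ni (2026) gives a survey. These results prescribe how the error enters the equation, which we leave unrestricted. The three special error laws in Theorem 3 already appear in Zhang and Hyvärinen (2009), where the reverse model is separable.

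A second strand exploits changes across environments. It relies on an invariant mechanism (Engle et al., 1983; Peters et al., 2016), on mechanisms that change independently (Huang et al., 2020), or on fixed structural functions with changing error laws (Monti et al., 2019). An index restriction is also an invariance condition, but it lets the controls shift the structural function and the distribution of the cause together. Braun et al. (2026) use covariate heterogeneity to identify counterfactual maps when the direction is known.

Several of our tools are standard. Index restrictions are familiar from Li (1991) and Vytlacil and Yildiz (2007), and their description by derivatives goes back to Leontief (1947). Copulas that are free of the controls, or depend on them through an index, are studied by Derumigny and Fermanian (2017) and Fermanian and Lopez (2018). We measure genericity along finite-dimensional families of perturbations, as in Hunt et al. (1992), and prove it by transversality counts.

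Section 2 states the model and the results, and Section 3 concludes. Appendix A proves Theorem 1. Appendices B and C prove the exact characterizations.

## 2 Testing Reverse Causality

We first define the two competing models. We then derive the testable restriction, characterize the distributions that are compatible with both models, and turn to causal discovery.

### 2.1 Model and Assumptions

Let $X$ and $Y$ take values in open intervals $\mathcal X$ and $\mathcal Y$. The controls $W$ take values in a connected open set $\mathcal W\subset\mathbb R^d$, $d\ge1$, and every nonempty open subset has positive probability. Any further discrete controls are held fixed. The *model* is
$$\Lambda(Y,W)=g\big(h(X,W),\varepsilon\big),\qquad \varepsilon\perp\!\!\!\perp (X,W). \tag{2}$$
The vector of indices $h$ takes values in an open set $\Theta\subset\mathbb R^q$. Each $\Lambda(\cdot,w)$ is an increasing bijection from $\mathcal Y$ onto an open interval $\mathcal Z$. The dimension of $\varepsilon$ is arbitrary. For $\theta\in\Theta$, the variable $g(\theta,\varepsilon)$ has a positive density $e^{L(\theta,z)}$ on $\mathcal Z$, and we call $L$ the *link*.

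The *reverse model* is
$$\widetilde\Lambda(X,W)=\widetilde g\big(\widetilde h(Y,W),\widetilde\varepsilon\big),\qquad \widetilde\varepsilon\perp\!\!\!\perp (Y,W). \tag{3}$$
It has $r\ge1$ indices and link $\widetilde L$, and each $\widetilde\Lambda(\cdot,w)$ is an increasing bijection from $\mathcal X$ onto an open interval $\mathcal V$.

Model (1) is the case $\Lambda=y/\sigma(w)$, $h=h_0/\sigma$ and $g=\theta+\varepsilon$. Post-nonlinear models and the random coefficient model $Y=\varepsilon_1+\varepsilon_2h(X,W)$ also have one index. Location-scale models have two. With $q=d+1$, model (2) imposes no structure.

We write $\xi=\log f_{X|W}$, $\ell=\log f_{Y|X,W}$ and $\pi=\xi+\ell$, and we call $\ell$ the *mechanism*. Subscripts that name an argument denote partial derivatives.

**Assumption 1 (Regularity).** *(i) The functions $\xi,h,\widetilde h,L,\widetilde L$ are $C^2$. The functions $\Lambda,\widetilde\Lambda$ are $C^3$, with $\Lambda_y>0$ and $\widetilde\Lambda_x>0$. (ii) The distribution functions $F_{X|W}$ and $F_{Y|W}$ are $C^3$.*

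**Assumption 2 (Relevance).** *For every $w$, the function $h(\cdot,w)$ is not constant on any interval.*

We say that a reverse model *exists* if some specification (3) satisfying Assumption 1(i) reproduces $f_{X|Y,W}$. Assumption 1(ii) serves only to make the reverse models that we construct regular. Assumption 2 permits linear indices.

### 2.2 Testability

**Theorem 1.** *Let model (2) and Assumption 1 hold, with any $q$.*

*(a) Let $r\le d$. The reverse model (3) exists only if the following holds at every $\bar w\in\mathcal W$. There are a $C^1$ function $u:\mathcal X\to\mathbb R^d$ and, for each $y$, a nonzero vector $(b(y),c(y))\in\mathbb R\times\mathbb R^d$ and a number $e(y)$, such that $\xi$ solves*
$$c(y)^\top\big\{\xi_w+u(x)\,\xi_x\big\}=e(y)-b(y)\,\ell_y-c(y)^\top\big\{\ell_w+u(x)\,\ell_x+u'(x)\big\} \tag{4}$$
*at $(x,y,\bar w)$ for all $x$ and $y$. One may take $u=-\widetilde\Lambda_w/\widetilde\Lambda_x$ and any nonzero $(b,c)$ in the kernel of the Jacobian of $\widetilde h$ at $(y,\bar w)$.*

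*(b) Fix a mechanism $\ell$ and a point $\bar w$ at which it depends on $x$. For every $n$ there is an $nd$-dimensional linear space of smooth, compactly supported functions $\Delta(x,w)$, with $\int\Delta\,dx=0$, that has the following property. For every $f_{X|W}$, the set of $\Delta$ such that $f_{X|W}+\Delta$ is positive and its logarithm satisfies the condition in (a) at $\bar w$ has Hausdorff codimension at least $n-(d+1)(d+3)$.*

*(c) If $r>d$, a reverse model always exists.*

The proof is in Appendix A. A reverse model with at most $d$ indices leaves a direction in $(y,w)$ along which the conditional law of $\widetilde\Lambda(X,W)$ does not change. By Bayes' rule, the distribution of the cause must then offset the change in the mechanism exactly. Part (b) shows that this imposes infinitely many restrictions. In particular, for large $n$, almost every admissible perturbation rules out all reverse models with $r\le d$ at once.

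**Remark 1 (The theorem of Breunig and Burauel).** Suppose that (1) and $X=\widetilde h_0(Y,W)+\widetilde\sigma(W)\widetilde\varepsilon$ both hold. Condition on $W=\bar w$ and introduce an artificial scalar control $w_0$, independent of everything else. The reverse equation then has the form (3) with $r=d=1$, where
$$\widetilde\Lambda=(x+w_0)/\widetilde\sigma,\qquad \widetilde h=(\widetilde h_0+w_0)/\widetilde\sigma .$$
Taking $u=-1$ and $(b,c)=(1,-\partial_y\widetilde h_0)$ turns (4) into $\pi_y+\pi_x\,\partial_y\widetilde h_0=e(y)$. Hence $\partial_x(\pi_{xx}/\pi_{xy})=0$ wherever $\pi_{xy}\neq0$, which is their differential equation. Their theorem is thus a special case of part (a), and this case needs no continuous control.

### 2.3 Characterization of Reversible Distributions

Theorem 1 holds for every mechanism and almost every distribution of the cause. If we instead discard a null set of links, we obtain an exact statement for every distribution of the cause.

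Let $C_w$ be the copula of $(X,Y)$ given $W=w$. We say that it *has $k$ indices* on an open set if it depends on $w$ there only through a $C^2$ submersion $m(w)\in\mathbb R^k$. For $k=0$ this means that it is constant. For a nonempty open set $O\subset\mathcal W$, define:

- $\kappa(O)$, the least $k$ such that the copula has $k$ indices on some nonempty open subset of $O$;
- $\rho(O)$, the least $r$ such that a reverse model with $r$ indices exists on some nonempty open subset of $O$.

Fix a $C^2$ link $L$, and let $N=(q+2)(d+1)+2$. Let $\chi$ be smooth, compactly supported in $\mathcal Z$, and equal to one on an open interval $J$. For polynomials $P$ of degree less than $2N^2$, put
$$L_P(\theta,z)=L(\theta,z)+\chi(z)P(\theta,z)-n_P(\theta), \tag{5}$$
where $n_P$ normalizes the density. For an additive link $L=\nu(z-\theta)$ we may use instead
$$L_P(\theta,z)=\nu(z-\theta)+P\big(\arctan(z-\theta)\big)-n_P, \tag{6}$$
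with univariate $P$ and $J=\mathbb R$. This family stays within the additive class.

**Theorem 2.** *In either family, Lebesgue almost every $P$ has the following property. Every model (2) with link $L_P$ that satisfies Assumptions 1 and 2 has*
$$\rho(O)=\kappa(O)+1\qquad\text{for all nonempty open }O\subset\mathcal W .$$
*Moreover, it has a reverse model with one index on all of $\mathcal W$ if and only if $C_w$ does not depend on $w$.*

The null set does not depend on $h$, $\Lambda$ or $f_{X|W}$. A reverse model can always use the conditional rank of $Y$ together with the indices of the copula. The theorem says that it cannot use fewer.

For $q=r=1$ there is an explicit criterion. We call $L$ a *weighted location family* on an open rectangle if
$$L(\theta,z)=\nu\big(B(z)-A(\theta)\big)+p(z)+n(\theta) \tag{7}$$
holds there for some $C^1$ functions with $A'$ and $B'$ nowhere zero.

**Proposition 1.** *Let model (2) and Assumptions 1 and 2 hold with $q=1$, and suppose $L$ is not a weighted location family on any rectangle. Then a reverse model with one index exists if and only if $C_w$ does not depend on $w$. The condition on $L$ holds for $g(\theta,\varepsilon)=\varepsilon_1+(1+\varepsilon_2)\theta$ with independent standard normal $\varepsilon_1,\varepsilon_2$.*

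Additive links have the form (7), so they need a separate analysis. Consider
$$\Lambda(Y,W)=h(X,W)+\varepsilon,\qquad \nu=\log f_\varepsilon, \tag{8}$$
which includes (1). Given a transformation $\widetilde\Lambda$, let $V=\widetilde\Lambda(X,W)$. Let $\psi(\cdot,w)$ be the log density of $V$ given $W=w$, and define $H$ by $h(X,W)=H(V,W)$.

**Theorem 3.** *Let model (8) and Assumption 1 hold. Suppose that $\nu$ is not affine on any interval and that $h(\cdot,w)$ is nonconstant for every $w$. A reverse model (3) with one index exists if and only if, for some $\widetilde\Lambda$ as in (3) and Assumption 1, the set $\mathcal S(w)$ in Table 1 does not depend on $w$.*

| | Error law | $\nu(t)$, up to a constant | $\mathcal S(w)$ |
|---|---|---|---|
| I | normal | $-t^2/2$ | $\psi-H^2/2+\operatorname{span}\{1,H\}$ |
| II | log-gamma | $\alpha\delta t-e^{\delta t}$ | $\psi-\alpha\delta H+\operatorname{span}\{1,e^{-\delta H}\}$ |
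| III | logit-beta | $\alpha t-(\alpha+\beta)\log(1+e^t)$ | $e^{(\alpha H-\psi)/(\alpha+\beta)}\operatorname{span}\{1,e^{-H}\}$ |
| IV | any other | | $\{(\psi,H+c):c\in\mathbb R\}$ |

**Table 1.** *Here $\alpha,\beta>0$, $\delta=\pm1$, and $\psi,H$ are viewed as functions of $v$. Rows I–III apply up to the location and scale of $\varepsilon$, which can be absorbed in $\Lambda$ and $h$.*

**Remark 2 (The exceptional laws).** In row IV the condition reads
$$h(x,w)=H_0\big(F_{X|W}(x|w)\big)+m(w) \tag{9}$$
for some functions $H_0$ and $m$. It is equivalent to $C_w$ being constant. This equivalence fails in row I: a bivariate normal law whose nonzero correlation varies with $w$ is reversible. Contrary to Remark 1 of Breunig and Burauel (2021), the laws in rows II and III are proper distributions, and all their moments are finite.

### 2.4 Causal Discovery

Suppose the researcher maintains only that one of the two directions follows a model with at most $q\le d$ indices. The following corollary collects the cases in which the preceding results identify that direction.

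**Corollary 1.** *Let model (2) and Assumption 1 hold with $q\le d$. No reverse model with at most $q$ indices exists in any of the following cases.*

1. *The condition in Theorem 1(a) fails at some $\bar w$.*
2. *The conditions of Theorem 2 hold and $\kappa(O)\ge q$ for some $O$.*
3. *We have $q=1$, the conditions of Proposition 1 or of row IV in Theorem 3 hold, and $C_w$ is not constant.*

For example, let $Y=X+\sigma(W)\varepsilon$, with $X$ independent of $W$ and $\varepsilon$ following a Student $t$ law. Condition (9) requires $(x-x')/\sigma(w)$ to be free of $w$. A nonseparable reverse model with one index therefore exists if and only if the errors are homoskedastic. Here the regression is linear and the control has no effect on the cause.

## 3 Conclusion

Testability of reverse causality does not depend on additive errors or on nonlinearity. It suffices that the competing model has no more indices than there are continuous controls, and one further index makes that model vacuous. For almost every link, what the controls must supply is variation in the copula of the two variables. For the additive model with a single-index alternative, three families of error laws need a different condition, which we give exactly. Turning these restrictions into tests with controlled size remains open.

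## A Irreversibility Proof

**Proof of Theorem 1.** Step 1 derives the differential equation and proves (c). Step 2 eliminates the unknown function $u$. Step 3 counts dimensions.

**Step 1.** If both models exist, then with $\eta=\log f_{Y|W}$,
$$\pi(x,y,w)=\eta(y,w)+\widetilde L\big(\widetilde h(y,w),\widetilde\Lambda(x,w)\big)+\log\widetilde\Lambda_x(x,w). \tag{10}$$
By continuity this holds at every point, and it shows that $\eta$ is $C^2$.

The Jacobian of $\widetilde h$ at $(y,\bar w)$ is an $r\times(d+1)$ matrix. For $r\le d$ its kernel contains some $(b,c)\ne0$. Put
$$u=-\widetilde\Lambda_w/\widetilde\Lambda_x,\qquad D=b\,\partial_y+c^\top(\partial_w+u\,\partial_x).$$
At $(x,y,\bar w)$ we have $D\widetilde h=0$ and $D\widetilde\Lambda=0$. Differentiating $\widetilde\Lambda_w+u\widetilde\Lambda_x=0$ in $x$ gives $D\log\widetilde\Lambda_x=-c^\top u'$. Applying $D$ to (10) therefore yields
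$$D\pi+c^\top u'=b\eta_y+c^\top\eta_w .$$
The right side is free of $x$, so this is (4).

For (c), take $\widetilde\Lambda=x$, $\widetilde h=(y,w)$ and $\widetilde L=\pi-\eta$, and add constant indices if $r>d+1$.

**Step 2.** If $\ell_{xy}(\cdot,\cdot,\bar w)$ vanished identically, the mechanism would not depend on $x$ at $\bar w$. We can thus choose $x_0<\dots<x_n$ and $y_0<\dots<y_d$ such that $\ell_{xy}(\cdot,\cdot,\bar w)\ne0$ on $[x_0,x_n]\times[y_0,y_d]$. Let $k_i(x)=\exp\ell(x,y_i,\bar w)$. For $i\ne i'$, the ratio $k_i/k_{i'}$ is strictly monotone on $[x_0,x_n]$.

For $m=1,\dots,n$, let $\varphi_m$ be a smooth probability density with compact support in $(x_{m-1},x_m)$, minus one with compact support in $\mathcal X\cap(x_n,\infty)$. Let $\chi_0$ be smooth and compactly supported in $\mathcal W$, with $\chi_0(\bar w)=1$. The linear space in (b) consists of the functions
$$\Delta_t(x,w)=\chi_0(w)\sum_{m=1}^n\varphi_m(x)\,(w-\bar w)^\top t_m,\qquad t=(t_1,\dots,t_n)\in(\mathbb R^d)^n .$$

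Suppose $\log(f_{X|W}+\Delta_t)$ satisfies (4), with coefficients $(b_i,c_i,e_i)$ at $y_i$. Then $c_i\neq0$, since otherwise $\ell_y(\cdot,y_i,\bar w)$ would be constant. The $d+1$ vectors $c_i\in\mathbb R^d$ contain a minimal linearly dependent family $(c_i)_{i\in S}$, and $S$ has at least two elements. Equation (4) is homogeneous in $(b,c,e)$, so we may rescale to obtain $\sum_{i\in S}c_i=0$.

Let $p=f_{X|W}\,e^{\ell}$ be the unperturbed joint density. Since $\Delta_t(\cdot,\bar w)=0$, multiplying the perturbed equation (4) by $p$ gives, at $(x,y_i,\bar w)$,
$$\partial_x\big(p\,c_i^\top u\big)+k_i\sum_m\varphi_m\,c_i^\top t_m=e_i\,p-b_i\,p_y-c_i^\top p_w .$$
Integrate over $[x_0,x_j]$, divide by $k_i(x_j)$, and sum over $i\in S$. The boundary terms at $x_j$ add up to $f_{X|W}(x_j|\bar w)\sum_{i\in S}c_i^\top u(x_j)=0$. We obtain
$$\sum_{i\in S}\sum_{m=1}^n c_i^\top t_m\int_{x_0}^{x_j}\frac{k_i(x)}{k_i(x_j)}\,\varphi_m(x)\,dx=R_j(\gamma),\qquad j=1,\dots,n. \tag{11}$$
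Here $\gamma=(b_i,c_i,e_i,c_i^\top u(x_0))_{i\in S}$, and $R_j$ is a linear function that does not depend on $t$.

**Step 3.** Fix $S$ and regard $\gamma$ as a free parameter, subject to the conditions that the $c_i$ sum to zero and have rank $|S|-1$. It ranges over an open subset of a linear space of dimension at most $(d+1)(d+3)$.

For each such $\gamma$, the left side of (11) maps $t$ onto $\mathbb R^n$. To see this, pick $i\ne i'$ in $S$. By the rank condition there is $a\in\mathbb R^d$ with $c_i^\top a=1$, $c_{i'}^\top a=-1$, and $c_l^\top a=0$ for all other $l\in S$. For $t_m=\lambda_ma$, the left side equals $\sum_mM_{jm}\lambda_m$, where
$$M_{jm}=\int_{x_0}^{x_j}\Big(\frac{k_i(x)}{k_i(x_j)}-\frac{k_{i'}(x)}{k_{i'}(x_j)}\Big)\varphi_m(x)\,dx .$$
We have $M_{jm}=0$ for $m>j$. The bracket has a strict, constant sign on $(x_{j-1},x_j)$, so $M_{jj}\ne0$. Hence $M$ is invertible.

The pairs $(\gamma,t)$ that solve (11) thus form a smooth manifold of dimension at most $(d+1)(d+3)+nd-n$. Projecting onto $t$ does not increase Hausdorff dimension, and there are finitely many sets $S$. This proves (b). ∎

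## B Proofs of the Copula Characterizations

Suppose both models exist. We use the coordinates $v=\widetilde\Lambda(x,w)$ and $z=\Lambda(y,w)$, and write $h=H(v,w)$ and $\widetilde h=T(z,w)$. Let $\psi$ and $\zeta$ be the conditional log densities of $V=\widetilde\Lambda(X,W)$ and $Z=\Lambda(Y,W)$ given $W$. Then (10) becomes
$$\psi(v,w)+L\big(H(v,w),z\big)=\zeta(z,w)+\widetilde L\big(T(z,w),v\big), \tag{12}$$
and all functions in it are $C^2$. If $(b,c)$ lies in the kernel of the Jacobian $DT(z,w)$, differentiation gives
$$c^\top\psi_w+(H_wc)^\top L_\theta(H,z)+b\,L_z(H,z)=e\qquad\text{for all }v, \tag{13}$$
where $e=b\zeta_z+c^\top\zeta_w$.

We use the following fact repeatedly.

**(F)** Suppose that, along a curve in $\mathcal W$, the derivative of $H$ vanishes and the derivative of $\psi$ is free of $v$. Since $e^\psi$ integrates to one, $\psi$ is then constant along the curve. So are the law of $(V,Z)$ and the copula $C_w$.

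**Proof of Theorem 2.** Step 1 constructs a reverse model. Step 2 defines the null set. Step 3 shows that fewer indices cannot suffice.

**Step 1.** The log copula density $\Gamma(v,t,w)$ is $C^2$ by Assumption 1. Suppose it depends on $w$ only through a submersion $m(w)\in\mathbb R^k$. Locally, $m$ has a $C^2$ right inverse $\omega$. Then
$$\widetilde\Lambda=F_{X|W},\qquad \widetilde h=(F_{Y|W},m),\qquad \widetilde L\big((t,m),v\big)=\Gamma\big(v,t,\omega(m)\big)$$
is a reverse model with $k+1$ indices. Hence $\rho(O)\le\kappa(O)+1$ for every link. If the copula is constant, the construction works on all of $\mathcal W$.

**Step 2.** Consider the $N^2$ equations
$$c_i^\top s_k+(A_kc_i)^\top\partial_\theta L_P(\theta_k,z_i)+b_i\,\partial_zL_P(\theta_k,z_i)=e_i,\qquad 1\le i,k\le N. \tag{14}$$
The unknowns are $\theta_k\in\Theta$, $z_i\in J$, $A_k\in\mathbb R^{q\times d}$, $s_k,c_i\in\mathbb R^d$ and $b_i,e_i\in\mathbb R$. Their total dimension is $N(q+qd+2d+3)=N(N-1)$.

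In family (5), call the unknowns *admissible* if the $N^2$ points $(\theta_k,z_i)$ are distinct and $(A_kc_i,b_i)\ne0$ for all $i,k$. In family (6), call them admissible if the $N^2$ numbers $z_i-\theta_k$ are distinct and $b_i\ne A_kc_i$ for all $i,k$. These conditions are open. We claim that (14) has no admissible solution for almost every $P$.

The normalizer $n_P$ can be dropped, because its gradient is absorbed in $s_k$. The equations are then affine in $P$ and jointly $C^1$. At admissible values, their derivative with respect to $P$ is onto $\mathbb R^{N^2}$. Indeed, a polynomial of degree less than $2N^2$ can have any prescribed gradients at $N^2$ distinct points. To set the gradient at one point only, multiply an affine function vanishing there by the squared distances to all other points.

The admissible solutions, together with $P$, therefore form a $C^1$ manifold whose dimension is $N$ less than that of the space of polynomials. Its projection onto that space is a null set. Fix $P$ outside it.

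**Step 3.** Suppose a reverse model with $r$ indices exists on a nonempty open set $O'\subset O$. In family (6), first subtract $H(v_0,w)$ from both $z$ and $H$, for a fixed $v_0$. This preserves the form of (12) and the copula, and it makes $H(v_0,\cdot)=0$.

Choose $(z_0,w_0)\in J\times O'$ at which the rank of $DT$ is maximal over $J\times O'$. The rank equals a constant $r_0\le r$ near this point. Let $(b,c)$ be a kernel vector at a nearby point $(z_1,w)$. We show that
$$b=0\qquad\text{and}\qquad H_w(v,w)\,c=0\quad\text{for all }v. \tag{15}$$

Since the rank is constant, $(b,c)$ extends to a continuous kernel field $(b(z),c(z))$ for $z$ near $z_1$. If (15) fails in family (5), then $(H_w(v,w)c(z),b(z))\neq0$ on an open rectangle of points $(v,z)$. If it fails in family (6), then $b(z)\ne H_w(v,w)c(z)$ on such a rectangle, because $H_w(v_0,w)=0$.

By Assumption 2, the rectangle contains $v_1,\dots,v_N$ with distinct values $\theta_k=H(v_k,w)$. Choose $N$ distinct values of $z$ in it that are sufficiently close together. Then (13) gives an admissible solution of (14), with $A_k=H_w(v_k,w)$ and $s_k=\psi_w(v_k,w)$. This contradicts Step 2 and proves (15). By (13), $c^\top\psi_w$ is also free of $v$.

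The kernel of $DT$ is thus $\{0\}\times\ker T_w$. So $T(z_0,\cdot)$ has constant rank $r_0-1$ near $w_0$. By the rank theorem, $r_0-1$ of its components form a submersion $m$ on a neighborhood of $w_0$, with connected level sets tangent to $\ker T_w$. By (F), the copula is constant on these level sets. Hence $\kappa(O)\le r-1$, and $\rho(O)=\kappa(O)+1$ follows.

Finally, suppose a reverse model with $r=1$ exists on all of $\mathcal W$. The argument applies in every open subset, with $r_0=1$. It shows that $H_w=0$ and that $\psi_w$ is free of $v$, for a dense set of $w$. By continuity this holds for all $w$. Since $\mathcal W$ is connected, (F) shows that $C_w$ is constant. ∎

**Proof of Proposition 1.** Sufficiency is Step 1 of the preceding proof. We prove necessity and then verify the example.

**Step 1.** Taking $\nu=0$ in (7) shows that $L_{\theta z}\neq0$ on a dense open set. Differentiating (12) gives
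$$L_{\theta z}(H,z)\,H_v=\widetilde L_{\tau v}(T,v)\,T_z, \tag{16}$$
where $\tau$ is the first argument of $\widetilde L$. So for each $w$ there is an interval of $z$ on which $T_z\ne0$.

On this interval, apply (13) with $c$ the $j$th unit vector and $b(z)=-T_{w_j}/T_z$. On any interval where $H_v\neq0$, write $H_{w_j}=a(\theta)$ and $\psi_{w_j}=s(\theta)$ as functions of $\theta=H(v,w)$. We obtain
$$s(\theta)+a(\theta)L_\theta+b(z)L_z=e(z), \tag{17}$$
with $C^1$ coefficients.

Suppose $a$ and $b$ do not both vanish identically. Pass to a rectangle on which $L_{\theta z}\ne0$ and each of $a,b$ is either nowhere zero or identically zero, at least one being nowhere zero.

If both are nowhere zero, let $A'=1/a$, $B'=1/b$, $p'=e/b$ and $n'=-s/a$. Then $\partial_A+\partial_B$ annihilates $L-p-n$, which gives (7).

If one is identically zero, differentiating (17) shows that $L_{\theta z}=A'(\theta)B'(z)$ for suitable $A$ and $B$. This gives (7) with $\nu(t)=-t^2/2$.

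Both cases are excluded, so $a=b=0$ and $s=e$. The set where $H_v\neq0$ is dense by Assumption 2. Hence $H_{w_j}=0$ for all $v$, and $\psi_{w_j}$ is free of $v$. Now apply (F).

**Step 2.** In the example, $L=\alpha(\theta)z^2+\beta(\theta)z+n_0(\theta)$ with
$$\alpha=-\frac1{2(1+\theta^2)},\qquad \beta=\frac{\theta}{1+\theta^2}.$$
The point $(\alpha,\beta)$ runs along the ellipse $4\alpha^2+2\alpha+\beta^2=0$.

If (7) held on a rectangle, then (17) would hold there with $a=1/A'$ and $b=1/B'\neq0$. Subtracting (17) at two values of $\theta$ shows that $b(z)(2z\,\Delta\alpha+\Delta\beta)$ is a polynomial of degree at most two, where $(\Delta\alpha,\Delta\beta)$ is the corresponding chord. Two nonparallel chords with $\Delta\alpha\ne0$ give coprime linear factors, so $b=b_0+b_1z$.

Comparing the coefficients of $z^2$ and $z$ in (17) now yields constants $e_1,e_2$ with
$$a\,(\alpha',\beta')=(e_2-2b_1\alpha,\ e_1-2b_0\alpha-b_1\beta).$$
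The right side is an affine vector field tangent to an arc of the ellipse. In affine coordinates that make the ellipse the unit circle, any such field is a multiple of the rotation field. Its linear part is therefore zero or has nonreal eigenvalues. Here the linear part is triangular, so it is zero. Thus $b=0$, a contradiction. ∎

## C Proof for Additive Errors

The following lemma plays the role of the differential equation analysis in Zhang and Hyvärinen (2009). We prove it directly, since we assume only two derivatives of $\nu$.

**Lemma 1.** *Let $\nu$ be a $C^2$ log density on $\mathbb R$ that is not affine on any interval, and put $\mu=\nu'$. Let $a,s$ be $C^1$ on an open interval $I$ and let $b,e$ be $C^1$ on $\mathbb R$. Suppose*
$$s(\theta)+\big(b(z)-a(\theta)\big)\mu(z-\theta)=e(z)\qquad\text{on }I\times\mathbb R. \tag{18}$$
*Then either $b$ and $e$ are constant, or $\nu$ belongs to one of rows I–III of Table 1.*

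**Proof.** Differentiate (18) in $\theta$ and put $t=z-\theta$:
$$\big(b(\theta+t)-a(\theta)\big)\mu'(t)=s'(\theta)-a'(\theta)\mu(t). \tag{19}$$
The set where $\mu'\neq0$ is dense. So if $a'=s'=0$ on $I$, then $b=a$ and $e=s$ are constant. Assume from now on that this is not the case.

**Step 1.** Evaluating (19) at two points with different values of $\mu$ shows that $a'$ and $s'$ are $C^1$. Fix $\theta$ with $(a',s')\neq0$, and define
$$\lambda(m)=s'-a'm,\qquad \lambda_1(m)=s''-a''m,\qquad K(t)=b(\theta+t)-a(\theta).$$
Equation (19) and its derivative in $\theta$ read
$$K\mu'=\lambda(\mu),\qquad (K'-a')\mu'=\lambda_1(\mu).$$

Let $U$ be a component of the nonempty open set $\{t:\lambda(\mu(t))\ne0\}$. On $U$, both $K$ and $\mu'$ are nonzero, and $\mu'=\lambda(\mu)/K$ is $C^1$. Thus $\mu'=Q(\mu)$ on $U$ for a $C^1$ function $Q$. Differentiating the first equation in $t$ and subtracting the second gives
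$$\lambda Q'+2a'Q=-\lambda_1 .$$
Hence $Q$ is smooth, and two more derivatives give $\lambda Q'''=0$. So $Q$ is a polynomial of degree at most two, and $\mu$ is analytic on $U$.

**Step 2.** The function $\mu$ is strictly monotone on $U$, and $\lambda$ has at most one root. Therefore $U$ cannot have two finite endpoints. As this holds for every component, the set where $\lambda(\mu)=0$ is connected. It has empty interior because $\mu$ is not constant on any interval. So $\mu$ is analytic, with $\mu'\neq0$, except possibly at one point $t_0$.

For any $z$, choose $\theta_1\in I$ with $z-\theta_1\neq t_0$. Equations (19) and (18) at $\theta_1$ show that $b$ and $e$ are analytic near $z$. Thus $\mu(t)=(e(\theta+t)-s(\theta))/K(t)$ is a continuous quotient of analytic functions with $K\not\equiv0$. It is therefore analytic on $\mathbb R$, and $\mu'=Q(\mu)$ holds everywhere with a single polynomial $Q$.

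**Step 3.** As a nonconstant solution of this autonomous equation, $\mu$ is strictly monotone. Since $e^\nu$ is integrable, $\mu$ decreases and changes sign.

- If $Q$ has degree zero, $\mu$ is affine. This is row I.
- If $Q$ has degree one, $\mu$ is a constant plus a multiple of an exponential. This is row II.
- If $Q$ has degree two, a nonconstant solution on all of $\mathbb R$ must stay between two real roots, since it would otherwise blow up in finite time. It is then a logistic curve. This is row III. ∎

**Proof of Theorem 3.** Two observations apply to all rows.

For necessity, suppose a reverse model with one index exists. If $T_z(z,w)=0$ at some point, then (16) forces $\nu''$ to vanish on an interval, because $H(\cdot,w)$ is nonconstant. Hence $T_z\ne0$ everywhere. The sets $T(\mathbb R,w)$ are therefore open intervals, and by continuity they overlap for nearby values of $w$.

For sufficiency, it is enough to find a $C^2$ function $T$ with $T_z\neq0$ such that $\exp\{\psi+\nu(z-H)\}$, as a function of $v$, is determined up to a factor by $T(z,w)$. The conditional log density of $V$ given $(Z,W)$ then defines $\widetilde L$. It is $C^2$, because $T(\cdot,w)$ has a $C^2$ inverse.

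**Step 1 (row IV).** Suppose the reverse model exists. With $b=-T_{w_j}/T_z$, equation (13) reads
$$\psi_{w_j}+\big(b(z)-H_{w_j}\big)\mu(z-H)=e(z)\qquad\text{for all }v\text{ and }z .$$
On an interval where $H_v\neq0$ this has the form (18). By Lemma 1, $b$ and $e$ are constant in $z$. Since $\mu$ is nonconstant, it follows that $H_{w_j}=b$ and $\psi_{w_j}=e$ for all $v$. This holds for all $j$ and $w$. Hence $H=H_0(v)+m(w)$, and $\psi$ is free of $w$ by normalization.

Conversely, if these two conditions hold, take $T=z-m(w)$.

The two conditions make $V$ a fixed increasing function of $F_{X|W}(X|W)$, which gives (9). They also make $(V,Z-m(W))$ independent of $W$, so $C_w$ is constant. In turn, (9) gives the two conditions with $\widetilde\Lambda=F_{X|W}$, and a constant copula gives a reverse model by Step 1 of the proof of Theorem 2. This proves the equivalences in Remark 2.

**Step 2 (rows I and II).** Here $\nu(z-\theta)=A(\theta)B(z)+n(\theta)+p(z)$, where
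$$(A,B,n)=(\theta,\ z,\ -\theta^2/2)\qquad\text{or}\qquad (A,B,n)=(e^{-\delta\theta},\ -e^{\delta z},\ -\alpha\delta\theta).$$
In both cases $\mathcal S(w)=\psi+n(H)+\operatorname{span}\{1,A(H)\}$.

Suppose the reverse model exists. By (12), $\mathcal S(w)$ is the affine hull of the functions $\widetilde L(\tau,\cdot)+c$, where $c\in\mathbb R$ and $\tau$ ranges over any nonempty open subinterval of $T(\mathbb R,w)$. These intervals overlap for nearby $w$. So $\mathcal S$ is locally constant, and hence constant on $\mathcal W$.

Conversely, suppose $\mathcal S(w)=\psi_0+\operatorname{span}\{1,A_0\}$ for all $w$. Then
$$A(H)=a_0(w)+a_1(w)A_0,\qquad \psi+n(H)=\psi_0+a_2(w)A_0+a_3(w),$$
with $a_1\ne0$. Evaluating at two points where $A_0$ differs shows that the coefficients are $C^2$. Take $T=a_1(w)B(z)+a_2(w)$.

**Step 3 (row III).** Let $E=e^{(\alpha H-\psi)/(\alpha+\beta)}$. As a function of $v$,
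$$\exp\Big\{-\frac{\psi+\nu(z-H)}{\alpha+\beta}\Big\}\ \propto\ E\,\big(1+e^{z}e^{-H}\big). \tag{20}$$

If the reverse model exists, then by (12) and (20), $\mathcal S(w)$ is the linear span of the functions $\exp\{-\widetilde L(\tau,\cdot)/(\alpha+\beta)\}$, with $\tau$ in any nonempty open subinterval of $T(\mathbb R,w)$. As in Step 2, it is constant.

Conversely, suppose $\mathcal S(w)$ is a fixed two-dimensional space. Choose $v_1,v_2$ such that evaluation at these two points is injective on it. Let $T(z,w)$ be the ratio of the values of the right side of (20) at $v_1$ and $v_2$. This ratio is $C^2$ and determines the function in (20) up to a factor. Since $E$ and $Ee^{-H}$ are linearly independent, injectivity gives $H(v_1,w)\ne H(v_2,w)$. Hence $T_z\neq0$, which completes the proof. ∎
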